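\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\na{\overline{a}}
\def\nd{\overline{d}}
\def\cU{\mathcal{U}}
\def\cK{\mathcal{K}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Pa}{Pa}

\begin{document}

\title[]{On the Invariance of the Direction of an Association in a Discrete Causal Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that two binary variables are associated in a stratum of a population, and that the population is described by a causal graph over variables with finitely many values. We give a necessary and sufficient graphical condition for a change in given mechanisms to be able to reverse the association. The condition assumes no monotonicity, and it depends only on the graph, on the conditioning set and on which variables are binary. We then characterize when two studies of the same two variables always agree in direction, although they may differ in population, selection and randomization. We also characterize when the direction of the confounding bias in a counterfactual mean follows from the directions in which a binary pre-treatment covariate is associated with the treatment and with the outcome, possibly in other populations.
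\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tabular}{c|c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2,0) (Y) {$Y$};
\node at (1,1.1) (C) {$C$};
\node at (-0.6,1.1) (D) {$D$};
\path[->] (A) edge (Y);
\path[->] (C) edge (A);
\path[->] (C) edge (Y);
\path[->] (C) edge (D);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (D) {$D$};
\node at (1.3,0) (fD) {$[D]$};
\node at (2.6,0) (C) {$C$};
\node at (3.9,0) (fY) {$[Y]$};
\node at (5.2,0) (Y) {$Y$};
\node at (1.9,1.1) (fC) {$[C]$};
\node at (3.3,1.1) (fA) {$[A]$};
\draw (D) -- (fD) -- (C) -- (fY) -- (Y);
\draw (fC) -- (C) -- (fA);
\end{tikzpicture}
\end{tabular}
\caption{Left: A confounder $C$ with a proxy $D$. Right: The graph $H_q$ of Section \ref{sec:population} for the association between $D$ and $Y$ given $A=a$.}\label{fig:graphs}
\end{figure}

\section{Introduction}

Suppose that a binary treatment $A$ and an outcome $Y$ share an unobserved binary cause $C$, of which a binary proxy $D$ has been recorded, as in the left graph of Figure \ref{fig:graphs}. Building on \citet{VanderWeele2008} and \citet{Ogburn2012}, \citet{Pena2020} shows that the data can then tell whether $E[Y|a]$ overestimates or underestimates the counterfactual mean $E[Y_a]$. One only needs the direction of the association between $D$ and $A$, and that of the association between $D$ and $Y$ given $a$. When $D$ causes $C$, he also proposes to learn these directions in two different populations and to draw the conclusion for a third. What makes this possible is an invariance. The size of the second association depends on the treatment policy, but its direction does not.

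This suggests a question about any causal graph. Which mechanisms can change the direction of an association, and which can change at most its size? The question arises whenever a finding is carried over to another population, or from a selected sample to the whole, with the claim that at least its sign is right.

For sizes, there are complete graphical results. \citet{Bareinboim2013} decide when a causal effect can be transported, and \citet{Bareinboim2012} decide when an odds ratio can be recovered under selection, extending work by \citet{Didelez2010}. For directions, the results that we know are sufficient conditions or concern special models. \citet{Wellman1990} and \citet{VanderWeele2010} propagate signs that have been assumed for the edges. \citet{Cox2003} give conditions that prevent reversal under marginalization, and \citet{Jiang2015} give conditions for the transitivity of signs. \citet{Pena2023} rules out Simpson's paradox in singly connected linear models. \citet{Zhang2024} sign the bias left by a proxy of an ordinal or continuous confounder, under monotonicity and dependence assumptions about the confounder.

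In this paper, we answer the question for the association between two binary variables, given any conditioning set, in any directed acyclic graph over variables with finitely many values. The mechanisms are arbitrary positive probability tables. We prove three results.
\begin{itemize}
\item A mechanism can reverse the association if and only if it is \emph{pivotal}, a graphical property that can be checked in linear time (Theorem \ref{the:main}). Roughly, a mechanism that bears on the association is harmless exactly when it acts only through one binary variable that separates the two variables of interest.
\item Two studies of the same pair of variables, neither of them d-separating the pair, always agree in direction if and only if they have the same pivotal mechanisms and evaluate them at the same conditioning values (Theorem \ref{the:two}). This covers confounding, selection, stratification and transport at once.
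\item Outside degenerate graphs, the two directions used by \citet{Pena2020} determine the direction of the bias if and only if one binary variable separates $A$, $D$ and $Y_a$ from each other, and the populations share certain mechanisms, which we list (Theorem \ref{the:bias}). If there is no such variable, $A$ is a parent of $Y$, and $D$ and $Y$ have no children, then even the joint distribution of $A$, $D$ and $Y$ does not suffice (Theorem \ref{the:full}).
\end{itemize}

Sufficiency rests on the product rule for $2 \times 2$ determinants, which is familiar from latent tree models \citep{Pearl1986} and from the transitivity of signs for binary variables \citep{VanderWeele2010}. Our contribution is the criterion and its necessity. The usual construction along a d-connecting path does not prove necessity, because a pivotal mechanism may lie on no such path, or may act only by shifting the balance between two of them.

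Section \ref{sec:population} treats a change of population, Section \ref{sec:design} a change of design, and Section \ref{sec:bias} the direction of confounding. Section \ref{sec:discussion} discusses the limits of the results.

\section{On a Change of Population}\label{sec:population}

Let $G$ be a directed acyclic graph whose nodes are random variables with finitely many values, at least two each. Unobserved variables are drawn as nodes too. Every node counts as its own ancestor. The \emph{mechanism} of a node $V$ is the table $\theta_V = p(V|\Pa(V))$, which has one \emph{row} for each value of the parents. A parameterization $\theta$ consists of a mechanism for each node, and their product is the joint distribution. The set $\Theta$ of parameterizations is a product of simplices, one per row. A parameterization is \emph{positive} if all its entries are.

A \emph{study} $q=(X,Y|z)$ consists of two binary nodes $X$ and $Y$, with values 0 and 1, and a value $z$ of a set $Z$ of other nodes. The set $Z$ may include selection indicators. Writing $p(x,y,z)$ for the marginal of $X$, $Y$ and $Z$, let
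\[
\Delta_q(\theta) = p(1,1,z)\,p(0,0,z) - p(1,0,z)\,p(0,1,z).
\]
This is a polynomial in $\theta$. The \emph{direction} of $q$ is $\sgn \Delta_q \in \{-1,0,1\}$. For positive $\theta$, it is the common sign of the covariance, the risk difference and the log odds ratio given $z$. We call $q$ \emph{null} if $Z$ d-separates $X$ and $Y$, in which case $\Delta_q$ vanishes identically.

We associate an undirected graph $H_q$ with the study. For each ancestor $V$ of $\{X,Y\} \cup Z$, it has a vertex $[V]$, called the \emph{box} of $V$. If $V \notin Z$, it also has the variable $V$ as a vertex. The box $[V]$ is adjacent to the members of $\{V\} \cup \Pa(V)$ that are not in $Z$. \citet{Lauritzen1990} prove that $Z$ d-separates $X$ and $Y$ if and only if it separates them in the moral graph of the ancestors of $\{X,Y\} \cup Z$. In our terms, $q$ is null if and only if $X$ and $Y$ are disconnected in $H_q$.

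Let $q$ be nonnull. A \emph{hinge} is a binary variable that lies on every path between $X$ and $Y$ in $H_q$. In particular, $X$ and $Y$ are hinges. Delete all the hinges from $H_q$. We call $V$ \emph{pivotal} if $[V]$ lies in a connected component that was adjacent to at least two hinges. All other nodes of $G$ are \emph{inert}. The pivotal nodes can be found in linear time from the cut vertices of $H_q$.

\begin{example}
Take $q=(D,Y|a)$ in Figure \ref{fig:graphs}. If $C$ is binary, then it is a hinge, $D$ and $Y$ are pivotal, and $C$ and $A$ are inert. If $C$ has three or more values, then all four nodes are pivotal.

Next, take $X \ra Z_1 \la U \ra Z_2 \la Y$ with $U$ binary, and condition on $Z_1$ and $Z_2$. Then, $U$ is a hinge and is inert. If we add $X \ra Z_3 \la Y$ and condition on $Z_3$ too, then $U$ becomes pivotal, although the new edges do not touch it.
\end{example}

The \emph{core} of $q$ consists of the set $R$ of pivotal nodes and the part of the assignment $Z=z$ that concerns $R \cup \Pa(R)$. Take the product $\prod_{V \in R} \theta_V$, insert this assignment, and sum over its remaining variables except $X$ and $Y$. Let $\Gamma_q(\theta)$ be the determinant of the resulting $2 \times 2$ table.

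\begin{lemma}\label{lem:core}
If $q$ is nonnull and $\theta$ is positive, then $\sgn \Delta_q(\theta) = \sgn \Gamma_q(\theta)$.
\end{lemma}

\begin{proof}
The nodes that are not ancestors of $\{X,Y\} \cup Z$ sum out of $p(x,y,z)$. Consider a component that is adjacent to at most one hinge. Multiplying its mechanisms and summing over its variables leaves a positive constant or a positive function of that hinge. Hence, $p(x,y,z)$ is the table that defines $\Gamma_q$, except for a positive weight $\lambda_B(B)$ on each hinge $B$. Since $B$ lies on every path between $X$ and $Y$, the table has the form
\[
L \begin{pmatrix} \lambda_B(0) & 0\\ 0 & \lambda_B(1) \end{pmatrix} M
\]
where $L$ and $M$ are $2 \times 2$ matrices that do not involve $\lambda_B$. Removing the weight thus divides the determinant by $\lambda_B(0)\lambda_B(1)>0$. Remove the weights one at a time.
\end{proof}

\subsection{Trees and Idle Rows}

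The converse needs two tools. The first is a version of the construction behind the completeness of d-separation \citep{Geiger1990,Meek1995}. A \emph{connecting tree} for $q$ is a subgraph of $G$ made of a \emph{trunk} and some \emph{tails}. The trunk is a path between $X$ and $Y$ whose noncolliders are not in $Z$. We count $X$ and $Y$ as noncolliders. Each collider has a tail, which is a directed path from it that meets $Z$ exactly in its last node. A tail may consist of the collider alone. The tails are pairwise disjoint, and each meets the trunk only in its collider.

Given such a tree $T$, mark one value of each node: its value in $z$ for a node in $Z$, the value 1 for $X$ and $Y$, and any value otherwise. The \emph{bit} of a node indicates whether it takes its marked value. A node \emph{outputs} 1 by taking its marked value, and 0 by taking a fixed other value. The \emph{tree parameterization} is as follows.
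\begin{itemize}
\item A node with no parent in $T$, including every node outside $T$, is uniform whatever the values of its parents.
\item A node with one parent in $T$ outputs the bit of that parent.
\item A collider of the trunk outputs 1 if the bits of its two parents in $T$ agree, and 0 otherwise.
\end{itemize}

\begin{lemma}\label{lem:tree}
A study is nonnull if and only if it has a connecting tree $T$. The tree parameterization gives $\Delta_q>0$. Negating the output of any one node that has a parent in $T$ gives $\Delta_q<0$.
\end{lemma}

\begin{proof}
A trunk is a d-connecting path. Conversely, take a d-connecting path with a tail for each collider, not necessarily disjoint, such that the sum of the numbers of nodes in the tails is minimal. Suppose that the tail of a collider $K$ meets the path again, first at $N$. Replace the part of the path between $K$ and $N$ with that part of the tail. The new path is d-connecting and $K$ is no longer a collider. If $N$ is a collider, it can use the rest of the tail of $K$. This contradicts minimality. Suppose next that the tails of $K$ and $K'$ meet, and let $N$ be the first node of the former that lies on the latter. Replacing the part of the path between $K$ and $K'$ with $K \ra \cdots \ra N \la \cdots \la K'$ contradicts minimality again. So, we have a connecting tree.

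In the tree parameterization, the colliders cut the trunk into stretches, and all the nodes of a stretch carry one random bit. These bits are independent and nondegenerate. The event $Z=z$ forces consecutive bits to agree and imposes nothing else on them. Hence, $X=Y$ given $z$, both values are possible, and $\Delta_q>0$. Negating one output introduces exactly one disagreement along the trunk. Then, $X \neq Y$ given $z$ and $\Delta_q<0$.
\end{proof}

The second tool lets us replace a polynomial with a simpler one of the same sign. Let $F$ be a polynomial on $\Theta$. A row is \emph{idle} for $F$ if $F(\theta)F(\theta') \geq 0$ whenever $\theta, \theta' \in \Theta$ differ only in that row. Note that a row that $F$ does not involve is idle.

\begin{lemma}\label{lem:idle}
Let $F$ and $F'$ be polynomials that do not vanish identically on $\Theta$.
\begin{itemize}
\item[(i)] If $\theta$ and $\theta'$ differ only in rows that are idle for $F$, then $F(\theta)F(\theta') \geq 0$.
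\item[(ii)] If $FF' \geq 0$ on $\Theta$, then $F$ and $F'$ have the same idle rows.
\end{itemize}
\end{lemma}

\begin{proof}
Both polynomials are nonzero almost everywhere on $\Theta$. For (i), suppose that $F(\theta)F(\theta')<0$, and pass from $\theta$ to $\theta'$ one row at a time. Perturb the pair slightly, keeping its common rows common, so that $F$ is nonzero at every step. Then, some step reverses the sign, and its row is not idle. For (ii), suppose that $\theta$ and $\theta'$ differ in one row and $F(\theta)F(\theta')<0$. Perturb the pair so that $F'$ is nonzero at both points. Then, $F'(\theta)F'(\theta')<0$. The roles of $F$ and $F'$ are symmetric.
\end{proof}

\subsection{Completeness}

\begin{theorem}\label{the:main}
Consider a nonnull study $q$ and a set $S$ of nodes. If every node in $S$ is inert, then $q$ has the same direction under any two positive parameterizations that agree outside $S$. If $S$ contains a pivotal node $V$, then there are two positive parameterizations that differ only in the mechanism of $V$ and give $q$ the directions $1$ and $-1$.
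\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:core}. For the second, write $\Delta=\Delta_q$ and $H=H_q$. We may assume that every node is an ancestor of $\{X,Y\} \cup Z$. Let $R$ be the set of nodes with a row that is not idle for $\Delta$, and let $I$ be the set of the other nodes. A reversal in $\Theta$ survives a small perturbation to positive tables. So, it suffices to show that every node in $I$ is inert.

Let $G_R$ be $G$ without the edges into $I$, and let $H_R$ be $H$ without the boxes of $I$. Let $\cU$ be the set of variables in $H$ that are adjacent to a box of $R$. By Lemmas \ref{lem:tree} and \ref{lem:idle}(i),
\begin{equation}\label{eq:star}
\text{every edge of every connecting tree points into } R.
\end{equation}
Fix a connecting tree $T$. Its trunk yields a path between $X$ and $Y$ in $H_R$ whose variables are the noncolliders of the trunk. In particular, $X, Y \in \cU$.

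Let $p^\circ$ and $\Delta^\circ$ be the distribution and the determinant obtained from $\theta$ by making all the mechanisms in $I$ uniform. The tree parameterization is uniform on $I$ and, thus, $\Delta^\circ$ does not vanish identically. By Lemma \ref{lem:idle}, $\Delta \Delta^\circ \geq 0$ and the two polynomials have the same idle rows. We now establish three facts.

{\bf Fact 1}. \emph{Every $U \in \cU \setminus \{X,Y\}$ has a child in $R$.}

Otherwise, $U \in R$ and $U$ has no child in $G_R$. Then, its mechanism sums out of $\Delta^\circ$ and all its rows are idle, which is a contradiction. Note that, by repeated use of this fact, every node in $R$ is an ancestor of $\{X,Y\} \cup Z$ in $G_R$.

Call $U \in \cU$ \emph{controlled} if $U \in I$, or if there is a path $U \ra W_1 \ra \cdots \ra W_m$ with all $W_i \in I$, $W_m \in Z$, and $W_i \notin Z \cup \cU$ for $i<m$.

{\bf Fact 2}. \emph{Every controlled variable $U$ is binary and lies on every path between $X$ and $Y$ in $H_R$.}

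This is clear for $X$ and $Y$, so let $U$ be another variable. Given weights $\lambda(u) \in [0,1]$, not all zero, let $\Delta_\lambda$ be the determinant of the table
\[
\sum_u \lambda(u)\, p^\circ(u,x,y,z).
\]
Up to a positive constant, we can produce this table by choosing the mechanisms in $I$. If $U \in I$, let $U$ ignore its parents and have a distribution proportional to $\lambda$. Otherwise, let $W_1$ output 1 with probability $\lambda(U)$, and let $W_2, \ldots, W_m$ pass this bit on. Here, no mechanism in $R$ involves $W_1, \ldots, W_{m-1}$, and the value of $W_m$ is fixed by $z$. In both cases, the other mechanisms in $I$ are uniform. By Lemma \ref{lem:idle}(i),
\begin{equation}\label{eq:weights}
\Delta \Delta_\lambda \geq 0 \quad \text{and} \quad \Delta_\lambda \Delta_{\lambda'} \geq 0
\end{equation}
on $\Theta$, for all weights $\lambda$ and $\lambda'$.

Suppose that some path between $X$ and $Y$ in $H_R$ avoids $U$. By the note after Fact 1, $X$ and $Y$ are then d-connected given $Z \cup \{U\}$ in $G_R$. Let $\lambda$ be the indicator of a value $u$. The nodes in $I$ have no parents in $G_R$, so they are uniform in every tree parameterization of $G_R$. Hence, $\Delta_\lambda$ does not vanish identically, by Lemma \ref{lem:tree} applied to $(X,Y|z,u)$ in $G_R$. However, $\Delta_\lambda$ does not involve the rows with $U \neq u$ of the children of $U$. By Equation \ref{eq:weights} and Lemma \ref{lem:idle}(ii), these rows are idle for $\Delta$. Using two different values $u$, we find that all the children of $U$ are in $I$. This contradicts Fact 1.

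Therefore, $U$ lies on every path and, in particular, it is a noncollider of the trunk of $T$. It has a child on the trunk, say on the side of $Y$. Suppose that $U$ has three values 0, 1 and 2, and mark the value 1. Modify the tree parameterization as follows. If $U$ has a parent in $T$, then it outputs 0 by taking the value 0 or 2 with equal probability. Its child on the side of $Y$ uses, instead of the bit of $U$, a random bit that equals 1 with probability $0$, $1/2$ and $1$ when $U$ is $0$, $1$ and $2$, respectively. Given $z$, $X$ indicates whether $U=1$, and $Y$ equals the random bit. If $\lambda$ is the indicator of $\{0,1\}$, then $(X,Y)=(0,1)$ is the only empty cell and $\Delta_\lambda>0$. If $\lambda'$ is the indicator of $\{1,2\}$, then $(0,0)$ is the only empty cell and $\Delta_{\lambda'}<0$. This contradicts Equation \ref{eq:weights}. So, $U$ is binary.

Now, delete $\cU$ from $H$. Each box of $R$ becomes isolated. Let $\cK$ be any other component, so that all its boxes are boxes of $I$.

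{\bf Fact 3}. \emph{The component $\cK$ has at most one neighbor in $\cU$, and such a neighbor is controlled.}

Suppose first that $\cK$ contains the box of some $U' \in \cU$. Then, $U' \in I$ is a controlled neighbor. Assume that $\cK$ has another neighbor $U$. In $H_R - U'$, the variable $U$ is connected to $X$ or to $Y$. Otherwise, its component would contain a box of $R$ and, by Fact 2, it would enter $p^\circ(x,y,z)$ only as a weight on a binary variable that lies on every path. As in Lemma \ref{lem:core}, all the rows of that box would be idle for $\Delta^\circ$, which is false. By symmetry, say that $U$ is connected to $X$. In particular, $U' \neq X$.

Obtain $G'$ from $G$ by deleting every edge $U' \ra V$ such that $[V]$ lies in the component of $X$ in $H_R - U'$. The part of $T$ from $U'$ to $Y$ survives, with its tails. By Equation \ref{eq:star}, $U'$ has no parent in $T$, so this part shows that $U'$ is an ancestor of $\{Y\} \cup Z$ in $G'$. Hence, all the nodes are still ancestors of $\{X,Y\} \cup Z$. In the graph $H_q$ of $G'$, we can go from $X$ to $U$, then through $\cK$ to $U'$, and then along $T$ to $Y$. So, $G'$ contains a connecting tree. By Equation \ref{eq:star}, its trunk yields a path between $X$ and $Y$ in $H_R$ that uses no deleted edge. By Fact 2, this path reaches $U'$. Since $[U']$ is not in $H_R$, it can do so only by a deleted edge. This is a contradiction.

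Suppose now that $\cK$ contains the box of no variable in $\cU$. Starting at any node whose box is in $\cK$, follow a directed path towards $\{X,Y\} \cup Z$ and stop at the first node in $Z \cup \cU$. The boxes of all the nodes visited are in $\cK$ and, thus, we stop in $Z$. Every neighbor of $\cK$ is a parent of a node whose box is in $\cK$, so it is controlled. Assume that there are two neighbors. By Fact 2, they lie on the trunk of $T$, say in the order $X, U, U', Y$. Let $G'$ consist of $T$ without one trunk edge between $U$ and $U'$, together with all the edges into the nodes whose boxes are in $\cK$. In $G'$, these nodes and their parents, among them $U$ and $U'$, are ancestors of $Z$. Each trunk node from $X$ to $U$ is an ancestor of $X$, $U$ or $Z$, and likewise from $U'$ to $Y$. So, in the graph $H_q$ of $G'$, we can again go from $X$ to $U$, through $\cK$ to $U'$, and on to $Y$. Hence, $G'$ contains a connecting tree. By Equation \ref{eq:star}, it uses only the remaining edges of $T$. These do not connect $X$ and $Y$, which is a contradiction.

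We can now conclude. By Fact 3, no path between $X$ and $Y$ in $H$ enters a component $\cK$, so all such paths lie in $H_R$. Therefore, $\cK$ contains no hinge, and its neighbor, if any, is a hinge by Facts 2 and 3. Hence, $\cK$ is a component of $H$ without the hinges, and it is adjacent to at most one of them. Every box of $I$ lies in some $\cK$. So, every node in $I$ is inert.
\end{proof}

In the second case of the theorem, more data from the original population cannot in general help. The two parameterizations may both describe the new population while the first, known exactly, describes the original one.

The next corollary shows that binary intermediate variables are the only reason why a direction can be more stable than an odds ratio.

\begin{corollary}\label{cor:or}
Consider a nonnull study whose only hinges are $X$ and $Y$. Its direction is invariant under all changes of the mechanisms in $S$ if and only if its odds ratio is.
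\end{corollary}

\begin{proof}
If the direction is invariant, then the nodes in $S$ are inert by Theorem \ref{the:main}. By the proof of Lemma \ref{lem:core}, they only rescale the rows and columns of the table $p(x,y,z)$. The converse is immediate.
\end{proof}

\section{On a Change of Design}\label{sec:design}

From here on, a study may also \emph{randomize} $X$, some of the nodes in $Z$, or both. This means that we delete the edges into those nodes and make their mechanisms uniform before computing $\Delta_q$, $H_q$ and the core. Randomizing a node in $Z$ amounts to setting it to its value in $z$ by an intervention. Randomizing $X$ turns the association into the causal effect of $X$ on $Y$ in the stratum $z$. Randomized nodes are inert, so by Lemma \ref{lem:core} nothing is lost by fixing their mechanisms. Therefore, Theorem \ref{the:main} still says that a node is pivotal if and only if one of its rows is not idle for $\Delta_q$.

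\begin{theorem}\label{the:two}
Consider two nonnull studies $q$ and $q'$ of the same $X$ and $Y$, carried out in two populations whose positive parameterizations agree outside $S$. If the studies have the same core and no pivotal node is in $S$, then they always have the same direction. Otherwise, there are two such parameterizations under which one study has direction $1$ and the other has direction $-1$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:core}. Suppose that opposite directions never occur. It suffices to show that the cores are equal, because Theorem \ref{the:main} then excludes a pivotal node in $S$. Taking the two populations equal and using continuity, we have $\Delta_q \Delta_{q'} \geq 0$ and $\Gamma_q \Gamma_{q'} \geq 0$ on $\Theta$. By Lemmas \ref{lem:core} and \ref{lem:idle}(ii), the four polynomials have the same idle rows. So, the studies have the same set $R$ of pivotal nodes. Assume that one study, say $q$, fixes some $U \in R \cup \Pa(R)$ at a value $u$, and that $q'$ does not fix it at $u$.

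Suppose that $U$ has a child in $R$. The rows of this child with $U \neq u$ are idle, because $\Delta_q$ does not involve them. If $q'$ fixes $U$ at another value, then the rows with $U=u$ are idle for the same reason. If $q'$ does not fix $U$, then $\Delta_{q'}$ is invariant under relabeling the values of $U$. Relabeling maps idle rows to idle rows, so the rows with $U=u$ are idle again. Either way the child is not in $R$, which is a contradiction.

Therefore, every node $U$ on which the cores differ is in $R$ and has no child in $R$. Moreover, $q'$ fixes it at some value $u' \neq u$, since its mechanism would otherwise sum out of $\Gamma_{q'}$. In particular, both studies fix the same nodes of $R \cup \Pa(R)$. By Equation \ref{eq:star}, a connecting tree $T$ for $q$ is then also one for $q'$. There are two cases.

Suppose that $U$ is not in $T$. Given $\theta$, let $\psi=\theta_U(u|\cdot)$, and replace the mechanism of $U$ with one that gives probability $\epsilon \psi$ to $u$ and $1-\epsilon \psi$ to $u'$. This multiplies $\Gamma_q$ by $\epsilon^2$. Letting $\epsilon \ra 0$, we get $\Gamma_q F \geq 0$ on $\Theta$, where $F$ is $\Gamma_{q'}$ with the factor of $U$ replaced by 1. The tree parameterization for $q'$ shows that $F$ does not vanish identically. By Lemma \ref{lem:idle}(ii), all the rows of $U$ are idle, which contradicts $U \in R$.

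Suppose that $U$ is in $T$, and hence ends a tail. Take the tree parameterization for $q$ in which every tail end that has a different value in $q'$ outputs 0 by taking that value. Let the collider whose tail ends in $U$ output 1 with probability $L_{ij}$ when its parents have bits $i$ and $j$. In both studies, the table of $X$ and $Y$ is a product of $2 \times 2$ matrices along the trunk. This collider contributes $L$ in $q$ and $J-L$ in $q'$, where $J$ is the matrix of ones. The other factors are invertible and do not depend on $L$. Hence,
\[
\Gamma_q \Gamma_{q'} = \kappa \det(L) \det(J-L)
\]
with a constant $\kappa \neq 0$. The product of the two determinants is $-1$ for the identity matrix, and $1/16$ for $L_{ij}=(i+j)/2$ with $i,j \in \{0,1\}$. One of these choices contradicts $\Gamma_q \Gamma_{q'} \geq 0$.
\end{proof}

The following corollary is a counterpart of the back-door criterion for directions.

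\begin{corollary}\label{cor:effect}
Let $X$ be an ancestor of $Y$. Let $R$ consist of $Y$ and the nodes that have a directed path to $Y$ that does not contain $X$.
\begin{itemize}
\item[(i)] The direction of the average causal effect of $X$ on $Y$ is invariant under all changes of the mechanisms in $S$ if and only if $S \cap R = \emptyset$. In that case, the effect itself is invariant.
\item[(ii)] An observational study $(X,Y|z)$ has the direction of this effect under every positive parameterization if and only if it is nonnull, its set of pivotal nodes is $R$, and $Z \cap R = \emptyset$.
\end{itemize}
\end{corollary}

\begin{proof}
The study that randomizes $X$ and has $Z=\emptyset$ involves only the mechanisms in $R$. We show that every $V \in R$ is pivotal for it. Follow a directed path from $V$ to $Y$ up to the first hinge $B$, which may be $V$. Then, $B \neq X$, and $[V]$ and $[B]$ lie in the same component. A directed path from $X$ to $Y$ enters $B$ through $[B]$, and the last hinge before $B$ on it is a second neighbor of that component. Now, apply Theorems \ref{the:main} and \ref{the:two}.
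\end{proof}

\begin{example}
Let a treatment $X$ affect a disease $Y$ only through an infection status $M$, so that $X \ra M \ra Y$. Let the sample be restricted by two selection indicators, one caused by $M$ and the other by $Y$. If $M$ is binary, then the association in the sample always has the direction of the causal effect, although both the risk difference and the odds ratio may be distorted. The guarantee is lost if $M$ has three values, or if one indicator is caused by both $M$ and $Y$.
\end{example}

\section{On the Direction of Confounding}\label{sec:bias}

Let $A$, $D$ and $Y$ be distinct binary nodes of $G$, and let $Z$ be a possibly empty set of other nodes. Assume that neither $D$ nor any node in $Z$ descends from $A$. Write $a, \na$ and $d, \nd$ for the values of $A$ and $D$, with $a$ and $d$ coded as 1. We want the direction of the bias
\[
s_0 = \sgn \big( E[Y|a,z] - E[Y_a|z] \big)
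\]
and we know the two observable directions
\begin{align*}
s_1 &= \sgn \big( E[Y|a,d,z] - E[Y|a,\nd,z] \big),\\
s_2 &= \sgn \big( p(a|d,z) - p(a|\nd,z) \big).
\end{align*}

Following the node-splitting idea of \citet{Richardson2013}, let $G_a$ be $G$ without the edges out of $A$, where the children of $A$ use their rows with $A=a$. Let $p_a$ be its distribution. By the truncated factorization \citep{Pearl2009}, $p_a$ agrees with $p$ on $(A,D,Z)$ and on the event $A=a$, and the mean of $Y$ given $z$ under $p_a$ is $E[Y_a|z]$. Hence, the bias equals
\[
p(\na|z) \big( p_a(Y=1|a,z) - p_a(Y=1|\na,z) \big).
\]
So, $s_0$, $s_1$ and $s_2$ are the directions in $G_a$ of the studies
\[
q_0=(A,Y|z), \qquad q_1=(D,Y|a,z), \qquad q_2=(D,A|z).
\]
We assume throughout this section that these three studies are nonnull. All studies and pivotal nodes below refer to $G_a$.

Let $H$ be $H_{q_1}$ with an extra vertex $A$ adjacent to $[A]$. A \emph{hub} is a binary variable $C$ of $H$ whose deletion leaves no two of $A$, $D$ and $Y$ connected. It may be unobserved. It may also be $D$ or $Y$, in which case we give the study $(C,C|z)$ direction 1 and no pivotal nodes. It cannot be $A$, because $q_1$ is nonnull.

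Let $s_1$ be measured in population 1, $s_2$ in population 2, and $s_0$ in population 3. For each node, we are told which populations share its mechanism, and the mechanisms are otherwise arbitrary. A single population is the case where everything is shared.

\begin{theorem}\label{the:bias}
Under the assumptions of this section, the following are equivalent.
\begin{itemize}
\item[(i)] There is a function $\varphi$ such that $s_0=\varphi(s_1,s_2)$ for all positive parameterizations of the three populations with $s_1 s_2 \neq 0$.
\item[(ii)] There is a hub $C$ such that populations 1 and 3 share the pivotal mechanisms of $(C,Y|z)$, populations 2 and 3 share those of $(C,A|z)$, and populations 1 and 2 share those of $(C,D|z)$.
\end{itemize}
When they hold, $s_0=s_1 s_2$ whenever $s_1 s_2 \neq 0$.
\end{theorem}

\begin{proof}
Let $C$ be a hub. Then, $A$, $D$ and $Y$ are mutually independent given $C$ and $z$ under $p_a$. For instance,
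\[
p_a(D,Y,a,z) = \sum_c p_a(D|c,z)\, p_a(c,a,z)\, p_a(Y|c,z)
\]
which is a product of three $2 \times 2$ matrices, the middle one diagonal and positive. Let $\alpha_i$, $\delta_i$ and $\eta_i$ be the directions of $(C,A|z)$, $(C,D|z)$ and $(C,Y|z)$ in population $i$. Taking determinants here and in the analogous expressions for $q_0$ and $q_2$ gives
\begin{equation}\label{eq:legs}
s_0=\alpha_3 \eta_3, \qquad s_1=\delta_1 \eta_1, \qquad s_2=\delta_2 \alpha_2.
\end{equation}
Under (ii), Theorem \ref{the:main} gives $\eta_1=\eta_3$, $\alpha_2=\alpha_3$ and $\delta_1=\delta_2$. So, $s_0=s_1 s_2$ whenever $s_1 s_2 \neq 0$.

Assume now (i), and take the three populations equal at first. For almost every parameterization, the three directions are nonzero. Exchanging the labels of $Y$ negates $s_0$ and $s_1$, whereas exchanging those of $D$ negates $s_1$ and $s_2$. These operations preserve $s_0 s_1 s_2$ and reach all four values of $(s_1,s_2)$. By (i), therefore,
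\begin{equation}\label{eq:constant}
s_0 s_1 s_2 \text{ has the same value wherever it is nonzero.}
\end{equation}
Next, exchange the probabilities of $a$ and $\na$ in the mechanism of $A$, which has no children in $G_a$. This negates $s_0$ and $s_2$, and it replaces $s_1$ with the direction of $(D,Y|\na,z)$ in $G_a$. By Equation \ref{eq:constant}, this study agrees with $q_1$ almost everywhere and, by continuity, they never have opposite directions. By Theorem \ref{the:two}, they have the same core. They fix $A$ at different values, so $A$ is inert for $q_1$. Thus, the component of $[A]$ is adjacent to at most one hinge of $q_1$. It is adjacent to one, say $C$, because $q_0$ is nonnull. This $C$ lies on every path between $D$ and $Y$, and it cuts $[A]$ off from both. So, it is a hub. By Equation \ref{eq:legs} for equal populations, $\varphi(s_1,s_2)=s_1 s_2$.

It remains to prove the sharing conditions. The box of a pivotal node of $(C,A|z)$ is connected to $A$ in $H-C$, and likewise for $D$ and $Y$. Hence, the three sets of pivotal nodes are disjoint. Suppose that a pivotal node $V$ of $(C,A|z)$ is not shared by populations 2 and 3. By Theorem \ref{the:main}, there are positive $\theta$ and $\theta'$ that differ only at $V$ and give this study opposite directions. After a perturbation, the directions of $(C,D|z)$ and $(C,Y|z)$ are nonzero, and they are the same under $\theta$ and $\theta'$. Assign $\theta'$ to population 3 and to any population that shares $V$ with it, and $\theta$ to the others. Equation \ref{eq:legs} gives $s_0 s_1 s_2=-1$, which is a contradiction. The other two conditions follow in the same way.
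\end{proof}

If the hub is not $D$, then the computation behind Equation \ref{eq:legs} also shows that $(A,Y|d,z)$ and $(A,Y|\nd,z)$ have direction $s_0$. So, the bias that remains after adjusting for $D$ has the same direction as the crude bias. Note also that the three parts into which a hub cuts the graph may contain any number of unobserved variables, with any finite numbers of values.

\begin{example}
Consider the graph with edges $D \ra C$, $C \ra A$, $C \ra Y$ and $A \ra Y$, where $C$ is binary. This is the setting of the example on three populations by \citet{Pena2020}. Here, $C$ is the only hub. By Theorem \ref{the:bias}, it is necessary and sufficient that populations 1 and 3 share $p(Y|A,C)$, populations 2 and 3 share $p(A|C)$, and populations 1 and 2 share $p(C|D)$. Thus, the target population need not share $p(C|D)$, as is assumed there. That example also uses that $E[Y|A,D]$ is equal in populations 1 and 3. The equality can fail, because $p(C|A,D)$ depends on the treatment policy. The theorem shows that the conclusion about the direction of the bias is nevertheless right.

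The variable $C$ remains a hub if we add an unobserved common cause of $C$ and $Y$, or one of $C$ and $A$. If we add both, then $[C]$ connects two of the parts, and no hub exists.
\end{example}

\subsection{The Full Distribution}

Without a hub, one might hope that the sizes of the observed associations supply what their directions do not. For a proxy that causes nothing, they do not.

\begin{theorem}\label{the:full}
Consider a single population under the assumptions of this section. Assume also that $A$ is a parent of $Y$, and that $D$ and $Y$ have no children. If there is no hub, then there is a nonempty open set of distributions $p(A,D,Y|z)$, each of which arises from a positive parameterization with $s_0=1$ and from one with $s_0=-1$.
\end{theorem}

\begin{proof}
We saw that Equation \ref{eq:constant} implies the existence of a hub. So, $s_0 s_1 s_2$ takes both values $1$ and $-1$. After relabeling $Y$ and $D$, we have two positive parameterizations of $G$ with $s_1=s_2=1$ and opposite $s_0$. The graph $G_{\na}$ has the same edges as $G_a$. Hence, after a perturbation, $D$ and $Y$ are also associated given $\na$ and $z$ in both. We modify each of the two parameterizations in three steps.

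First, apply an increasing affine map to $\theta_D(d|\cdot)$ so that $p(d|z)=t$ and $p(d|a,z)=t'$. This gives a positive table for all $t<t'$ close enough to $1/2$. Since $D$ has no children, the bias does not change, and the covariances with $D$ are multiplied by a positive number.

Second, multiply $\theta_A(a|\cdot)$ by a constant so that $p(a|z)=\epsilon$, which is possible for all small $\epsilon>0$. This changes neither the distribution given $a$, nor $p(d|z)$, nor $E[Y_a|z]$. After these two steps, the determinant of $p(D,Y,\na,z)$ is a polynomial in $(t,t',\epsilon)$. It is nonzero at the original values of these three quantities. So, we can choose a closed box of admissible $(t,t',\epsilon)$, with nonempty interior, on which it is nonzero for both parameterizations.

Third, apply an affine map to $\theta_Y(1|\cdot)$ on the rows with $A=a$, and another on the rows with $A=\na$. Uniformly over the box, this can give the four means $E[Y|A,D,z]$ any values close enough to $1/2$. If we require $E[Y|a,d,z]>E[Y|a,\nd,z]$, then the first map is increasing and $s_0$ does not change.

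The numbers $t$, $t'$, $\epsilon$ and the four means are coordinates for $p(A,D,Y|z)$, and both parameterizations reach a common open set of them.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined which mechanisms of a discrete causal graph can reverse an association between two binary variables. The answer yields exact conditions for two studies to agree in direction, and for the directions of two associations with a binary covariate to reveal the direction of confounding. The argument of \citet{Pena2020} turns out to apply to graphs of any size, but only when one binary variable separates the treatment, the counterfactual outcome and the covariate. On the negative side, the graph alone makes the direction of an average causal effect no more invariant than its size (Corollary \ref{cor:effect}).

Theorems \ref{the:main}, \ref{the:two} and \ref{the:bias} also cover a real-valued outcome without children, if it is counted as binary in the criteria and directions are those of differences in means. Only its finitely many conditional means then matter, and an increasing affine map sends them into $(0,1)$.

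Our guarantees range over all positive parameterizations. A pivotal change need not cause a reversal in a given population, and assumptions such as monotone effects may exclude the reversals that we have shown to exist. We have not characterized invariance under such assumptions. Nor have we characterized, beyond Theorem \ref{the:bias}, when a direction is determined by the directions of several other studies. Both questions are left open here.

\end{document}
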